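# Tight Bounds on the Width of Boolean Conjunctive Queries with Intersection Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Abo Khamis, Chichirim, Kormpa and Olteanu evaluate a Boolean conjunctive query with intersection joins in time $O(N^{\mathsf{ijw}}\,\mathrm{polylog}\,N)$. The exponent, called the ij-width, is the largest submodular width among factorially many queries with equality joins. Plain dynamic programming takes time $O(N^{k+1})$, where $k$ is the treewidth of the query's incidence graph.

We determine how far apart these exponents can be. Every query of incidence treewidth $k\ge2$ has ij-width $\Omega(k/\sqrt{\log k})$, whatever its arity. For every such $k$, a query derived from a hypercube attains this bound. The lower bound also extends beyond their algorithm: unconditionally, monotone circuits need size $N^{\Omega(k/\sqrt{\log k})}$ for every self-join-free query. In this model, the exponent $\mathsf{ijw}$ can thus be improved by a factor of at most $O(\sqrt{\log(\mathsf{ijw}+1)})$.

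We also show that the largest ij-width of a query with $n\ge2$ variables is exactly $n/2$, and that the $n$-clique attains it.

## 1 Introduction

Temporal and spatial databases store intervals, and their queries ask whether intervals from different relations share a point. Abo Khamis, Chichirim, Kormpa and Olteanu [1] reduce a Boolean conjunctive query with such intersection joins (IJ) to a disjunction of queries with equality joins (EJ). There is one disjunct for each way of ordering, at every variable, the atoms that contain it. The largest submodular width of a disjunct is the *ij-width* $\mathsf{ijw}$. The query can be evaluated on $N$ tuples in time $O(N^{\mathsf{ijw}}\,\mathrm{polylog}\,N)$.

This paper determines how small this exponent can be. The definition gives little help, since it ranges over orderings, polymatroids and tree decompositions. Even the Loomis–Whitney query with four variables was analysed in [1] with the aid of a computer.

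Our point of comparison is a much simpler algorithm. Choose a tuple for each atom and a point for each variable, and check that each point lies in the chosen intervals. This is a binary constraint problem on the *incidence graph* of the query. If that graph has treewidth $k$, dynamic programming takes time $O(N^{k+1})$. For equality joins this bound can be arbitrarily poor, since $\alpha$-acyclic queries have submodular width one and unbounded $k$. For intersection joins we prove that it is close to the truth. There is a universal constant $c>0$ such that every query with $k\ge2$ satisfies

$$c\,\frac{k}{\sqrt{\log k}}\ \le\ \mathsf{ijw}\ \le\ k+1. \tag{1}$$

The lower bound is our main result (Theorem 4.6). It is optimal up to the constant $c$, and the upper bound is optimal up to the additive one (Theorem 5.3). Segment trees and submodular width together can therefore save a factor $\Theta(\sqrt{\log k})$ in the exponent, and never more.

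Could a different reduction or evaluation strategy save more? For self-join-free queries and *monotone* computation it cannot. Every such query has arbitrarily large databases on which its lineage needs monotone circuits of size $N^{\Omega(k/\sqrt{\log k})}$ (Theorem 6.1). This needs no complexity assumption. For unrestricted algorithms we obtain only a qualitative statement, under $\mathsf{FPT}\ne\mathsf{W[1]}$ (Corollary 6.2).

We also find the exact worst case in terms of the number of variables. With $n\ge2$ variables the ij-width is at most $n/2$, however many atoms there are (Theorem 5.5). The $n$-clique attains this bound, which extends the values $3/2$ and $2$ computed in [1] for $n=3,4$.

| IJ query | Incidence treewidth | ij-width |
|---|---|---|
| $d$-dimensional cube query | $\Theta(2^d/\sqrt d)$ | $\Theta(2^d/d)$ |
| $n$ boxes in dimension $n$ | $n$ | $\Theta(n)$ |
| Clique $K_n$, $n\ge2$ | $n-1$ | $n/2$ |
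| Biclique $K_{k,n}$, $n\ge k\ge2$ | $k$ | between $kn/(k+n)$ and $k+1$ |

*Table 1: The widths of four families of queries.*

### 1.1 Example: Intersecting $n$ Boxes

We illustrate the lower bound on the query that asks whether $n$ boxes, one from each relation, have a common point:

$$Q_\square=\bigwedge_{i=1}^n R_i([X^1],\dots,[X^n]).$$

Its incidence graph is $K_{n,n}$. With equality joins it would take linear time.

The reduction of [1] replaces each variable $[X]$ by point variables $X_1,\dots,X_n$. The $j$-th atom in the order chosen for $[X]$ receives the prefix $X_1,\dots,X_j$. We match $X_j$ with the edge of the incidence graph between $[X]$ and this atom. Edge weights then become weights of point variables, and every tree decomposition has a bag that is at least as heavy as some balanced edge cut. To bound the submodular width from below, we need heavy cuts and light atoms. The difficulty is that an atom pays for whole prefixes, and so also for edges that lead to other atoms.

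Suppose first that each edge has weight $1/n$. Balanced cuts then weigh $\Omega(n)$. However, in every ordering some atom weighs more than $n/2$, while all point variables together weigh $n$. These weights certify a width of less than two.

Now put weight $1/3$ on the edges of a 3-regular bipartite expander and zero elsewhere. Balanced cuts still weigh $\Omega(n)$. At each variable, list the atoms with zero-weight edges first. Each atom then has only three prefixes of positive weight, and weighs at most three. Hence $\mathsf{ijw}(Q_\square)=\Omega(n)$.

The general proof follows the same route. It finds weights with heavy cuts, moves them to a sparse subgraph, and reads the ordering off that subgraph. Only the first step loses more than a constant factor.

## 2 Related Work

**Intersection joins.** The ij-width and the reductions between IJ and EJ queries are due to [1]; see also Kormpa's thesis [16]. Later work studies multiway spatial joins [24] and applies the reduction to dynamic evaluation [2]. We are not aware of a published lower bound on the ij-width in terms of incidence treewidth. The exponent $n/2$ is familiar from Klee's measure problem, and our proof of Theorem 5.5 transfers Chan's recursion for that problem [6] to polymatroids.

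**Succinct relations.** Chen and Grohe [9] showed that incidence treewidth governs tractability when relations are given as unions of Cartesian products of arbitrary sets. The $O(N^{k+1})$ algorithm is essentially their observation. Their hardness result does not restrict the sets to intervals.

**Lower bounds on submodular width.** The closest quantitative results are Lanzinger's. He proves $\mathsf{ghw}=O(\mathsf{subw}\log\mathsf{subw})$ under conditions that include degree two [19]. He also bounds fractional hypertree width using a minimax choice of modular weights, losing a logarithm times a structural factor such as incidence degeneracy [20]. These results concern one given EJ query and do not identify a wide disjunct of an IJ query. For degree two, we improve the logarithm to its square root and show that this is optimal (Corollary 5.4).

**Separators and sparsifiers.** Lemma 4.3 rests on the theorem of Arora, Rao and Vazirani [3], as used for vertex separators by Feige, Hajiaghayi and Lee [12]. The idea of reweighting edges to capture vertex expansion appears in [17, 22]. Lemma 4.4 is due to Chu, Cohen, Pachocki and Peng [10]. Degree-3 treewidth sparsifiers [8] offer an alternative to these two lemmas, at the price of a larger polylogarithmic loss. The hypercube is a known source of $\sqrt{\log}$ gaps [12]. In particular, Rosenthal [23] showed that an exponent for average-case subgraph isomorphism is $\Theta(2^d/d)$ on it. Our upper bound has to hold for all polymatroids.

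**Circuits.** Lower bounds for EJ queries are known for semiring circuits [11] and factorised representations [5]. Our bound for Boolean circuits uses the lifting theorem of Garg, Göös, Kamath and Sokolov [13], with a width argument for parity constraints in the tradition of [4].

## 3 Preliminaries

This section fixes notation. Appendix A states the external results that we use, and the remaining appendices contain the proofs. Logarithms are to base two. Constants in bounds on widths and in exponents are universal.

*Queries.* A hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ may have repeated hyperedges, but has no empty hyperedge or isolated vertex. We write $\mathcal E_X$ for the hyperedges that contain $X$. The self-join-free IJ query $Q_{\mathcal H}$ has a separate relation $R_e$ for each $e\in\mathcal E$. A tuple of $R_e$ assigns a closed interval to each $X\in e$. The query is true if there are tuples $t_e\in R_e$ with $\bigcap_{e\in\mathcal E_X}t_e(X)\neq\emptyset$ for all $X$. We also call hyperedges *atoms*. The size $|\mathbf D|$ of a database is its number of tuples.

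*Widths.* A *tree decomposition* $(\mathcal T,\chi)$ assigns a bag of vertices to each node of a tree. Every hyperedge must lie in some bag, and the bags containing any given vertex must form a subtree. A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. It is *edge dominated* if $h(e)\le1$ for all hyperedges $e$. The *submodular width* [21] is

$$\mathsf{subw}(\mathcal H)=\max_h\ \min_{(\mathcal T,\chi)}\ \max_{z\in V(\mathcal T)}h(\chi(z)),$$

where $h$ ranges over edge-dominated polymatroids. It is at least one and does not increase when vertices are deleted. The widths $\mathsf{ghw}$ and $\mathsf{fhtw}$ minimise, over tree decompositions, the largest integral and fractional edge cover number of a bag, respectively. We have $\mathsf{subw}\le\mathsf{fhtw}\le\mathsf{ghw}$.

An *ordering* $\sigma$ of $\mathcal H$ consists of a linear order on each $\mathcal E_X$. Let $\mathrm{pos}(X,e)$ be the position of $e$ in this order, and let $\mathrm{last}(X)$ be its last element. The hypergraph $\mathcal H_\sigma$ has the *point variables* $X_1,\dots,X_{|\mathcal E_X|}$ for each $X\in\mathcal V$, and the hyperedges

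$$\tilde e=\{X_j\mid X\in e,\ j\le \mathrm{pos}(X,e)\}\qquad(e\in\mathcal E).$$

The *ij-width* [1] is $\mathsf{ijw}(\mathcal H)=\max_\sigma\mathsf{subw}(\mathcal H_\sigma)$. Keeping only the point variables $X_1$ turns $\mathcal H_\sigma$ back into $\mathcal H$, so $\mathsf{ijw}(\mathcal H)\ge\mathsf{subw}(\mathcal H)$.

*Incidence graphs.* The *incidence graph* of $\mathcal H$ has the vertex set $\mathcal V\cup\mathcal E$ and an edge $(X,e)$ whenever $X\in e$. We denote its treewidth by $\mathsf{itw}(\mathcal H)$.

**Proposition 3.1 (Baseline).** *Let $k=\mathsf{itw}(\mathcal H)$. Then $\mathsf{ghw}(\mathcal H_\sigma)\le k+1$ for every $\sigma$, and so $\mathsf{ijw}(\mathcal H)\le k+1$. Given a width-$k$ tree decomposition of the incidence graph, $Q_{\mathcal H}$ can be evaluated in time $\mathrm{poly}(|\mathcal H|)\cdot|\mathbf D|^{k+1}$.*

*Cuts.* A *weighting* $w$ of a graph assigns a non-negative real to each edge. For a vertex set $S$, let $\partial S$ be the set of edges with exactly one end in $S$. The weighting is *normalised* if $w(\partial\{v\})\le1$ for all vertices $v$. Given a set $T$ of at least two vertices, called *terminals*, $S$ is *balanced* if $|T|/3\le|S\cap T|\le2|T|/3$. We write $\mathrm{bal}(w,T)$ for the minimum of $w(\partial S)$ over balanced sets $S$.

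## 4 From Treewidth to ij-Width

In this section, we prove the lower bound in (1) by constructing an ordering and a modular function.

### 4.1 From Cuts to Bags

The map $(X,e)\mapsto X_{\mathrm{pos}(X,e)}$ is a bijection from the edges of the incidence graph to the point variables. We use it to transfer weights.

**Definition 4.1 (Induced Function).** Given an ordering $\sigma$ and a weighting $w$ of the incidence graph, $h_{w,\sigma}$ is the modular function on the vertices of $\mathcal H_\sigma$ that gives $X_{\mathrm{pos}(X,e)}$ the weight $w(X,e)$.

**Lemma 4.2 (Heavy Bag).** *For all $\sigma$, $w$ and $T$, every tree decomposition of $\mathcal H_\sigma$ has a bag $B$ with $h_{w,\sigma}(B)\ge\mathrm{bal}(w,T)$.*

### 4.2 From Treewidth to Cuts

Large treewidth provides many disjoint paths across any one balanced cut. We need a single weighting that serves all these cuts at once. Below, $c_1$ is the constant of Theorem A.2.

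**Lemma 4.3 (Heavy Cuts).** *Every graph of treewidth $k\ge2$ has a set $T$ of $k+1$ terminals and a normalised weighting $w$ with $\mathrm{bal}(w,T)\ge c_1k/(9\sqrt{\log k})$.*

### 4.3 Ordering the Atoms

Section 1.1 showed that a normalised weighting can still induce heavy atoms. The remedy is sparsity. A weighting is *$\Delta$-sparse* if each edge of positive weight can be assigned to one of its ends so that no vertex receives more than $\Delta$ edges.

**Lemma 4.4 (Sparsification [10]).** *For every weighting $w$ of a graph there is a $96$-sparse weighting $w'$ with $w(\partial S)/3\le w'(\partial S)\le w(\partial S)$ for all $S$.*

Unlike the expander in the example, a sparse weighting may have vertices of very large degree. The next lemma shows that nested prefixes can accommodate them.

**Lemma 4.5 (Light Atoms).** *For every normalised $\Delta$-sparse weighting $w$ of the incidence graph there is an ordering $\sigma$ such that $h_{w,\sigma}(\tilde e)\le2\Delta$ for all $e\in\mathcal E$.*

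An atom can afford long prefixes on the few edges assigned to it. The edges assigned to a variable are placed early in its order, lightest first. Their prefixes then weigh little more than the edges themselves.

### 4.4 The Lower Bound

Let $k=\mathsf{itw}(\mathcal H)\ge2$. Apply Lemmas 4.3, 4.4 and 4.5 in turn. Sparsification keeps the weighting normalised, because it increases no singleton cut. We obtain a set $T$ of $k+1$ terminals, a normalised weighting $w$ and an ordering $\sigma$ with

$$\mathrm{bal}(w,T)\ \ge\ \beta:=\frac{c_1k}{27\sqrt{\log k}}\qquad\text{and}\qquad h_{w,\sigma}(\tilde e)\le192\ \text{ for all }e\in\mathcal E. \tag{2}$$

Thus $h_{w,\sigma}/192$ is an edge-dominated polymatroid. Lemma 4.2 gives $\mathsf{subw}(\mathcal H_\sigma)\ge\beta/192$, which proves our main theorem.

**Theorem 4.6 (Lower Bound).** *There is a constant $c>0$ such that every hypergraph $\mathcal H$ with $\mathsf{itw}(\mathcal H)=k\ge2$ has $\mathsf{ijw}(\mathcal H)\ge c\,k/\sqrt{\log k}$.*

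## 5 Extremal Queries: Optimality of the Bounds

The previous section lost a factor $\sqrt{\log k}$. In this section, we show that the loss is necessary, and then turn to the queries of largest ij-width.

### 5.1 Queries of Given Incidence Treewidth

For $d\ge2$, the *cube query* $\mathcal C_d$ has an atom for each vertex of the hypercube $\{0,1\}^d$ and a variable for each cube edge. Each atom contains the $d$ edges at its vertex. The incidence graph is a subdivision of the hypercube, so $\mathsf{itw}(\mathcal C_d)=\Theta(2^d/\sqrt d)$ by [7].

The cube is cheap to decompose because a polymatroid cannot be heavy in all directions at once. For a subcube $K$, let $E_i(K)$ be the set of edges inside $K$ in direction $i$.

**Lemma 5.1 (Light Direction).** *Let $h$ be an edge-dominated polymatroid of $\mathcal C_d$. Every subcube $K$ of dimension $m\ge1$ has a free coordinate $i$ with $h(E_i(K))\le2^m/m$.*

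Splitting recursively along light directions gives the following bound.

**Theorem 5.2 (Cube Queries).** $\mathsf{ijw}(\mathcal C_d)\le3\cdot2^d/d$.

Cube queries and bicliques account for the two ends of (1).

**Theorem 5.3 (Range of the ij-Width).** *Let $k\ge2$. Over the hypergraphs of incidence treewidth $k$, the minimum ij-width is $\Theta(k/\sqrt{\log k})$ and the supremum lies in $[k,k+1]$.*

When no variable occurs more than twice, the ij-width equals the submodular width. This gives a tight bound for equality joins.

**Corollary 5.4 (Degree Two).** *If each vertex of $\mathcal H$ lies in at most two hyperedges and $s=\mathsf{subw}(\mathcal H)$, then $\mathsf{ghw}(\mathcal H)=O(s\sqrt{\log(s+1)})$. The cube queries attain this bound, even with $\mathsf{fhtw}$ in place of $\mathsf{ghw}$.*

### 5.2 Queries with a Given Number of Variables

A single bag shows that $n$ variables give ij-width at most $n$. The exact bound is half of this.

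**Theorem 5.5 (Cliques Are Extremal).** *Every hypergraph with $n\ge2$ vertices has ij-width at most $n/2$. Equality holds for the clique $K_n$, and for the $\alpha$-acyclic hypergraph obtained from $K_n$ by adding a hyperedge with all vertices.*

The proof grows a set of prefixes at the same rate in all $n$ variables. An atom that extends beyond this set in two variables loses conditional weight at twice that rate. No such atom is left by the time the set weighs about $n/2$.

## 6 From Width to Complexity

In this section, we ask whether other algorithms can go below the exponent of Theorem 4.6.

The *lineage* of $Q$ on $\mathbf D$ is the Boolean function that has one input bit per tuple and maps each $\mathbf D'\subseteq\mathbf D$ to $Q(\mathbf D')$. A *monotone circuit* has AND and OR gates of fan-in two. Its size counts all gates, including inputs.

The circuit may depend arbitrarily on $\mathbf D$. Sorting, building segment trees and partitioning by degree are therefore free, while joins, projections and unions become gates. The model does not cover algorithms that rely on cancellation, such as fast matrix multiplication.

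**Theorem 6.1 (Monotone Lower Bound).** *There is a constant $c'>0$ with the following property. For every $\mathcal H$ with $\mathsf{itw}(\mathcal H)=k\ge2$, there are arbitrarily large databases $\mathbf D$ on which the lineage of the self-join-free query $Q_{\mathcal H}$ needs monotone circuits of size at least $|\mathbf D|^{c'k/\sqrt{\log k}}$.*

Since $k\ge\mathsf{ijw}(\mathcal H)-1$, this exponent is $\Omega\big(\mathsf{ijw}/\sqrt{\log(\mathsf{ijw}+1)}\big)$. The bound holds for each individual query.

For unrestricted algorithms, we combine Theorem 4.6 with the backward reduction of [1] and Lanzinger's version [20] of Marx's hardness theorem [21].

**Corollary 6.2 (Dichotomy).** *Let $\mathbf C$ be a recursively enumerable class of hypergraphs. If its incidence treewidth is bounded, then the self-join-free queries $Q_{\mathcal H}$ with $\mathcal H\in\mathbf C$ can be evaluated in time polynomial in the query and the data. Otherwise, evaluation is $\mathsf{W[1]}$-hard when parameterised by the query size.*

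For such classes, fixed-parameter tractability and polynomial time thus coincide unless $\mathsf{FPT}=\mathsf{W[1]}$.

## 7 Conclusion and Future Work

Incidence treewidth determines the ij-width up to a factor $O(\sqrt{\log k})$, and this factor cannot be improved. For self-join-free queries, the same lower bound holds for the exponent of every monotone evaluation method.

Our constant $c$ is small, so the lower bound is informative only for large queries. It would be useful to find good constants, or a simple parameter that matches the ij-width within a constant factor. Another direction concerns queries that mix equality and intersection joins. Their width must interpolate between submodular width and the behaviour described here.

## A Background

**Theorem A.1 (Well-Linked Sets; Reed, see [15]).** *Every graph of treewidth $k$ has a set $T$ of $k+1$ vertices such that any two disjoint sets $A,B\subseteq T$ of equal size are joined by $|A|$ vertex-disjoint paths.*

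**Theorem A.2 (Embedding into the Line [3], in the form used in [12]).** *There is $c_1>0$ with the following property. For every $\ell_1$ pseudometric $d$ on a set $T$ of $t\ge2$ points, there is $f:T\to\mathbb R$ such that $|f(u)-f(v)|\le d(u,v)$ for all $u,v$, and*

$$\sum_{\{u,v\}\subseteq T}|f(u)-f(v)|\ \ge\ \frac{c_1}{\sqrt{\log t}}\sum_{\{u,v\}\subseteq T}d(u,v).$$

**Theorem A.3 (Matrix Discrepancy [18, Theorem 1.4]).** *Let $u_a$ be finitely many real vectors, and let $\xi_a$ be independent real random variables with finite support. Some outcome satisfies, in operator norm,*

$$\Big\|\sum_a(\xi_a-\mathbb E\xi_a)\,u_au_a^{\top}\Big\|\ \le\ 4\,\Big\|\sum_a\mathrm{Var}[\xi_a]\,(u_au_a^{\top})^2\Big\|^{1/2}.$$

A *search problem* specifies a non-empty set of valid outputs for each input. A *dag solving it* is a rooted directed acyclic graph of out-degree at most two whose nodes are labelled by sets of inputs, such that:

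- the label of the root contains all inputs;
- the label of an inner node is covered by the labels of its children; and
- each leaf has an output that is valid for all inputs in its label.

For a problem $\mathcal S$ on $\{0,1\}^q$, $\mathrm{width}(\mathcal S)$ is the least $r$ such that some dag solving $\mathcal S$ is labelled by subcubes that each fix at most $r$ bits. The problem $\mathcal S\circ\mathrm{Ind}_m$ has the inputs $(x,y)\in[m]^q\times(\{0,1\}^m)^q$. Its valid outputs are those of $\mathcal S$ on $(y_i(x_i))_{i\in[q]}$.

**Theorem A.4 (Lifting [13]).** *There are constants $\lambda\in\mathbb N$ and $\gamma>0$ such that the following holds for all sufficiently large $q$, for $m=q^\lambda$, and for all $\mathcal S$ on $\{0,1\}^q$. Every dag that solves $\mathcal S\circ\mathrm{Ind}_m$ and is labelled by rectangles $A\times B$ has at least $q^{\gamma\cdot\mathrm{width}(\mathcal S)}$ nodes.*

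**Theorem A.5 ([20, Theorem 1.4]).** *For every recursively enumerable class of connected hypergraphs of unbounded submodular width, evaluating the EJ queries with these hypergraphs is $\mathsf{W[1]}$-hard when parameterised by the size of the hypergraph.*

We also use an elementary property of balanced sets.

**Property A.6 (Grouping).** *If the vertices are partitioned into classes with at most $|T|/2$ terminals each, then some union of classes is balanced.*

*Proof.* If a class has at least $|T|/3$ terminals, take it. Otherwise add classes until the union first has at least $|T|/3$ terminals. It then has fewer than $2|T|/3$. ∎

## B Missing Details from Section 3

### B.1 Proof of Proposition 3.1

Take a width-$k$ tree decomposition of the incidence graph. In every bag, replace each $X\in\mathcal V$ by all its point variables and each $e\in\mathcal E$ by $\tilde e$.

The nodes that now contain $X_j$ are those of the subtree of $X$ and of the subtrees of some atoms in $\mathcal E_X$. Each of the latter meets the former, so their union is connected. We thus have a tree decomposition of $\mathcal H_\sigma$. All point variables of $X$ lie in the hyperedge of $\mathrm{last}(X)$, so each bag is covered by $k+1$ hyperedges.

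For the algorithm, note that closed intervals intersect if and only if all of them contain the largest of their left endpoints. Let each $e$ range over $R_e$, and let each $X$ range over the left endpoints in the $X$-columns. These domains have size at most $|\mathbf D|$. The query is the conjunction of one binary constraint per edge of the incidence graph, and standard dynamic programming applies. ∎

## C Missing Details from Section 4

### C.1 Proof of Lemma 4.2

Let $(\mathcal T,\chi)$ be a tree decomposition of $\mathcal H_\sigma$. For each atom $e$, choose a node $\rho(e)$ whose bag contains $\tilde e$. For each variable $X$, put $\rho(X)=\rho(\mathrm{last}(X))$. Take a centroid $z$, that is, a node such that $\rho$ maps at most $|T|/2$ terminals into each component of $\mathcal T-z$.

Partition the vertices of the incidence graph as follows. The preimage of each component of $\mathcal T-z$ is one class, and each vertex mapped to $z$ is a class of its own. By Property A.6, some union $S$ of classes is balanced.

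Let $(X,e)\in\partial S$ and $j=\mathrm{pos}(X,e)$. The point variable $X_j$ lies in the bags of both $\rho(e)$ and $\rho(X)$. These nodes are not in a common component of $\mathcal T-z$, so the path between them contains $z$. Hence $X_j\in\chi(z)$. Distinct edges give distinct point variables, so $h_{w,\sigma}(\chi(z))\ge w(\partial S)\ge\mathrm{bal}(w,T)$. ∎

### C.2 Proof of Lemma 4.3

Take $T$ from Theorem A.1 and let $t=k+1$. The normalised weightings form a polytope, so the minimax theorem gives

$$\max_w\ \mathrm{bal}(w,T)=\min_\mu\ \max_w\ \mathbb E_{S\sim\mu}\,w(\partial S),$$

where $\mu$ ranges over distributions on balanced sets. It suffices to find a good $w$ for each fixed $\mu$.

Let $d(u,v)$ be the probability that $S\sim\mu$ contains exactly one of $u$ and $v$. This is an $\ell_1$ pseudometric on all vertices, and

$$\sum_{\{u,v\}\subseteq T}d(u,v)=\mathbb E\big[\,|S\cap T|\cdot|T\setminus S|\,\big]\ge\frac{2t^2}{9}.$$

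Take $f:T\to\mathbb R$ from Theorem A.2 and sort the terminals by $f$. Let $A$ be the first $\lfloor t/2\rfloor$ terminals, $B$ the last $\lfloor t/2\rfloor$, and $\theta$ a median value of $f$. Join $A$ to $B$ by disjoint paths, the $i$-th from $a_i$ to $b_i$. Let $w$ be $1/2$ on the edges of these paths and zero elsewhere. This weighting is normalised.

The triangle inequality along each path gives

$$\mathbb E\,w(\partial S)=\sum_{\text{edges }uv}w(uv)\,d(u,v)\ \ge\ \frac12\sum_i d(a_i,b_i)\ \ge\ \frac12\sum_i\big(f(b_i)-f(a_i)\big)=\frac12\sum_{u\in T}|f(u)-\theta|.$$

Moreover, $\sum_{\{u,v\}\subseteq T}|f(u)-f(v)|\le t\sum_{u\in T}|f(u)-\theta|$. Therefore

$$\mathbb E\,w(\partial S)\ \ge\ \frac1{2t}\cdot\frac{c_1}{\sqrt{\log t}}\cdot\frac{2t^2}9=\frac{c_1t}{9\sqrt{\log t}}.$$

The lemma follows since $x/\sqrt{\log x}$ is increasing for $x\ge2$. ∎

### C.3 Proof of Lemma 4.4

We include the argument of [10], with Theorem A.3 supplying the sampling step and explicit constants.

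Discard the edges of weight zero. For an edge $a$, let $b_a$ be its signed incidence vector. Let $L=\sum_aw(a)b_ab_a^\top$ be the Laplacian and $L^+$ its pseudoinverse. Put

$$u_a=\sqrt{w(a)}\,(L^+)^{1/2}b_a,\qquad \ell_a=\|u_a\|^2,\qquad p_a=\min(1,64\ell_a).$$

The matrix $\sum_au_au_a^\top$ is the orthogonal projection onto the image of $L$.

Let $\xi_a$ be $1/p_a$ with probability $p_a$ and zero otherwise. Then $\mathbb E\xi_a=1$ and $\ell_a\mathrm{Var}[\xi_a]=\ell_a(1/p_a-1)\le1/64$. As $(u_au_a^\top)^2=\ell_au_au_a^\top$, the right-hand side in Theorem A.3 is at most $1/2$. So for some outcome, the weighting $\hat w(a)=\xi_aw(a)$ has a Laplacian $\hat L$ with

$$\tfrac12L\preceq\hat L\preceq\tfrac32L.$$

Evaluating at indicator vectors shows that $w'=\frac23\hat w$ satisfies the required bounds on cuts.

The two Laplacians have the same kernel, so $\hat L^+\succeq\frac23L^+$. Each surviving edge therefore satisfies

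$$\hat w(a)\,b_a^\top\hat L^+b_a\ \ge\ \frac23\cdot\frac{\ell_a}{p_a}\ \ge\ \frac1{96}.$$

By Kirchhoff's theorem, the left-hand side is the probability that $a$ lies in a $\hat w$-weighted random spanning tree of its component. A forest has at most $|U|$ edges inside any vertex set $U$. Hence $U$ spans at most $96|U|$ surviving edges. Hall's theorem now assigns each of these edges to one of its ends, with at most $96$ edges per vertex. ∎

### C.4 Proof of Lemma 4.5

Fix an assignment that witnesses sparsity. Order each $\mathcal E_X$ in three blocks:

1. the atoms $e$ with $w(X,e)=0$;
2. the atoms whose edge $(X,e)$ is assigned to $X$, by non-decreasing weight;
3. the atoms whose edge $(X,e)$ is assigned to $e$.

Let $p(X,e)$ be the total weight of $X_1,\dots,X_{\mathrm{pos}(X,e)}$, so that $h_{w,\sigma}(\tilde e)=\sum_{X\in e}p(X,e)$.

In the first block, $p(X,e)=0$. In the second, $p(X,e)\le\Delta\,w(X,e)$, since this block is sorted and has at most $\Delta$ elements. In the third, $p(X,e)\le1$, since $w$ is normalised at $X$. A given atom is in the third block for at most $\Delta$ variables. Using normalisation at $e$, we obtain

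$$h_{w,\sigma}(\tilde e)\ \le\ \Delta\sum_{X\in e}w(X,e)+\Delta\ \le\ 2\Delta.\qquad∎$$

## D Missing Details from Section 5

We use the following property twice.

**Property D.1.** *If each vertex of $\mathcal H$ lies in at most two hyperedges, then $\mathsf{ijw}(\mathcal H)=\mathsf{subw}(\mathcal H)$.*

*Proof.* Identify each $X_1$ with $X$. Every other point variable lies in only one hyperedge of $\mathcal H_\sigma$. Given an edge-dominated polymatroid of $\mathcal H_\sigma$, take an optimal tree decomposition of $\mathcal H$ for its restriction. For each $e$, attach a leaf with bag $\tilde e$ to a bag containing $e$. The new bags have weight at most $1\le\mathsf{subw}(\mathcal H)$. The opposite inequality holds for all hypergraphs. ∎

### D.1 Proof of Lemma 5.1

For a set $U$ of cube vertices, let $g(U)$ be the value of $h$ on the set of cube edges with an end in $U$. Number the free coordinates of $K$ as $1,\dots,m$. For $0\le j\le m$, let $\mathcal P_j$ be the partition of $K$ into subcubes with free coordinates $1,\dots,j$. Put $a_j=\sum_{U\in\mathcal P_j}g(U)$. Edge domination gives $a_0\le2^m$.

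For $j\ge1$, each $U\in\mathcal P_j$ is the union of two subcubes $U_0,U_1\in\mathcal P_{j-1}$. The edges with an end in each of them are exactly those of $E_j(U)$. By submodularity,

$$g(U)+h(E_j(U))\le g(U_0)+g(U_1).$$

The sets $E_j(U)$ with $U\in\mathcal P_j$ partition $E_j(K)$. Summing over $U$ and using subadditivity gives $h(E_j(K))\le a_{j-1}-a_j$. Summing over $j$ gives $\sum_{j=1}^mh(E_j(K))\le2^m$, so some term is at most $2^m/m$. ∎

### D.2 Proof of Theorem 5.2

By Property D.1 it suffices to bound $\mathsf{subw}(\mathcal C_d)$. Fix an edge-dominated polymatroid $h$.

Build a binary tree of subcubes whose root is the whole cube. Split each subcube $K$ of positive dimension along the coordinate $i$ given by Lemma 5.1, and call $E_i(K)$ the *cut* of $K$. The leaves are single vertices and have empty cuts. The bag of a node is the union of its cut and the cuts of its ancestors.

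A cube edge $uv$ belongs to exactly one cut, namely that of the lowest common ancestor of the leaves $u$ and $v$. It therefore occurs exactly in the bags of the subtree rooted there. In particular, the bag of each leaf $v$ contains all edges at $v$. So this is a tree decomposition, and each bag has weight at most

$$\sum_{m=1}^d\frac{2^m}m\ \le\ \frac{3\cdot2^d}d.$$

The last inequality is checked directly for $d\le3$. For $d\ge4$ it follows by induction from $\frac{3}{2(d-1)}\le\frac2d$. ∎

### D.3 Proof of Theorem 5.3

Theorem 4.6 bounds the minimum from below, and Proposition 3.1 bounds the supremum from above. It remains to give examples.

**Small ij-width.** Take the least $d\ge2$ with $\mathsf{itw}(\mathcal C_d)\ge k$. Then $2^d/\sqrt d=O(k)$ and $\log k\le d$. By Theorem 5.2, $\mathsf{ijw}(\mathcal C_d)=O(k/\sqrt{\log k})$.

Delete variables one at a time, together with any atom that becomes empty. This does not increase the ij-width, because it only deletes vertices from each $\mathcal H_\sigma$. Each deletion lowers the incidence treewidth by at most one, so at some point it equals $k$.

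**Large ij-width.** View $K_{k,n}$, for $n\ge k$, as a hypergraph. Its incidence graph is a subdivision of $K_{k,n}$ and has treewidth $k$. Give weight $n/(k+n)$ to each of the $k$ vertices on one side, and weight $k/(k+n)$ to each vertex on the other. This modular function is edge dominated.

Every tree decomposition of a biclique has a bag containing a whole side. Hence $\mathsf{ijw}\ge\mathsf{subw}\ge kn/(k+n)$, which tends to $k$ as $n$ grows. ∎

### D.4 Proof of Corollary 5.4

Let $k=\mathsf{itw}(\mathcal H)$. Restricting the decomposition of Proposition 3.1 to the point variables $X_1$ gives $\mathsf{ghw}(\mathcal H)\le k+1$. We may therefore assume $k\ge2$. By Property D.1 and Theorem 4.6, $s\ge ck/\sqrt{\log k}\ge c\sqrt k$. Thus $\log k=O(\log(s+1))$, and so $k=O(s\sqrt{\log(s+1)})$.

For tightness, by Theorem 5.2 it suffices to show $\mathsf{fhtw}(\mathcal C_d)=\Omega(2^d/\sqrt d)$. Take any tree decomposition and map each atom to a bag containing it. Let $z$ be a centroid for these $2^d$ atoms. A cube edge outside $\chi(z)$ has both ends mapped into the same component of $\mathcal T-z$. So deleting the edges in $\chi(z)$ leaves components with at most $2^{d-1}$ vertices.

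Consider a fractional cover of $\chi(z)$ of value $r$. The atoms with coefficient at least $1/2$ number at most $2r$ and meet every edge in $\chi(z)$. Deleting these cube vertices also leaves components with at most $2^{d-1}$ vertices. By Harper's vertex-isoperimetric inequality [14], every such separator has size $\Omega(2^d/\sqrt d)$. ∎

### D.5 Proof of Theorem 5.5

**Lower bounds.** Every tree decomposition of $K_n$ has a bag with all vertices. Giving each vertex weight $1/2$ shows $\mathsf{ijw}(K_n)\ge n/2$. For the $\alpha$-acyclic hypergraph, put the added hyperedge first in every order. Keeping only the point variables $X_2$ then leaves $K_n$.

**Upper bound.** Fix $\sigma$ and an edge-dominated polymatroid $h$. The vertices of $\mathcal H_\sigma$ form $n$ chains $Z_1,\dots,Z_n$. Each hyperedge is a union of prefixes of these chains, and each chain lies in some hyperedge. Let $\delta=1/\sqrt P$ for a positive integer $P$. We construct a tree decomposition whose bags weigh at most $n/2+3n\delta$. Letting $P$ grow proves the theorem.

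*Step 1: Making single vertices light.* Replace each vertex $v$ by consecutive copies $(v,1),\dots,(v,P)$, both in its chain and in its hyperedges. Define

$$h'(S)=\frac1P\sum_{j=1}^P h(\{v\mid(v,j)\in S\}).$$

This is an edge-dominated polymatroid in which each vertex weighs at most $\delta^2$.

Given a tree decomposition of the new hypergraph, keep in each bag those $v$ all of whose copies are present. An intersection of subtrees is a subtree, so this is a tree decomposition of $\mathcal H_\sigma$. The $h$-weight of each resulting bag is at most the $h'$-weight of the bag it came from. We may therefore assume $h(\{v\})\le\delta^2$ for all $v$.

*Step 2: Growing a set of prefixes.* Call a hyperedge $e$ *active at* a set $C$ if $e\setminus C$ meets at least two chains. We build unions of prefixes $\emptyset=C_0\subseteq C_1\subseteq\cdots$, and let $A_r$ be the union of the hyperedges active at $C_r$.

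As long as some hyperedge is active at $C_r$, we obtain $C_{r+1}$ in $n$ steps, starting from $C=C_r$. Step $i$ adds the vertices of $(A_r\cap Z_i)\setminus C$ to $C$ in chain order. It stops when $h(C)$ has grown by at least $\delta$ during this step, or when no such vertex is left. Each step increases $h(C)$ by at most $\delta+\delta^2$, so $h(C_r)\le rn(\delta+\delta^2)$.

Write $h(e\mid C)=h(e\cup C)-h(C)$. By submodularity, this quantity never increases as $C$ grows. Suppose that $e$ is active at $C_{r+1}$, and hence at $C_r$. In two chains, $e$ extends beyond $C_{r+1}$. The steps for these chains added only vertices of $e$, and they stopped because $h(C)$ had grown by at least $\delta$. Each of them thus lowered $h(e\mid C)$ by at least $\delta$. By induction,

$$h(e\mid C_r)\le1-2\delta r\qquad\text{for every $e$ active at $C_r$.}$$

An active hyperedge therefore forces $r\le1/(2\delta)$. So the process ends with a set $C_s$ at which no hyperedge is active. For $e$ active at $C_r$, using $n\ge2$ and $r\le1/(2\delta)$, we have

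$$h(C_{r+1}\cup e)\ \le\ (r+1)n(\delta+\delta^2)+1-2\delta r\ \le\ \frac n2+3n\delta. \tag{3}$$

*Step 3: The decomposition.* Let $A_{-1}$ be the set of all vertices, and put

$$B_{i,r}=C_{r+1}\cup(A_r\cap Z_i)\qquad(1\le i\le n,\ -1\le r<s).$$

The tree has a centre with bag $C_s$. For each $i$, a path with the bags $B_{i,s-1},\dots,B_{i,-1}$ leads away from the centre. We check coverage, connectivity and weights.

- Let $e$ be a hyperedge, and let $C_{r+1}$ be the first set at which it is not active. Then $e\subseteq A_r$, and $e\setminus C_{r+1}$ lies in a single chain $Z_i$. So $e\subseteq B_{i,r}$.
- Let $v\in Z_i$. The sets $A_r$ decrease, and $C_s\subseteq C_{r+1}\cup A_r$ for all $-1\le r<s$. If $v\notin C_s$, then $v$ occurs only in an outer segment of path $i$. If $v\in C_s$, then $v$ occurs at the centre, on all of path $i$, and in a segment next to the centre on each other path.
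- The bag $B_{i,-1}=Z_i$ weighs at most $1\le n/2$. For $r\ge0$, the prefix $A_r\cap Z_i$ lies in a single hyperedge active at $C_r$, so (3) bounds $h(B_{i,r})$. The central bag is contained in $B_{1,s-1}$. ∎

## E Missing Details from Section 6

### E.1 Proof of Theorem 6.1

Take $T$, $w$, $\sigma$ and $\beta$ as in (2).

Suppose first that $\beta<4$. A database of pairwise disjoint copies of one satisfying assignment has a lineage that depends on every tuple. Its circuits have size at least $|\mathbf D|\ge|\mathbf D|^{\beta/4}$. From now on, assume $\beta\ge4$.

**A parity problem.** Choose a positive integer $M$ with $\lfloor Mw(a)\rfloor\ge Mw(a)/2$ for all edges $a$ of the incidence graph. Let $G$ be the multigraph with $\lfloor Mw(a)\rfloor$ copies of each edge $a$. Its degrees are at most $M$, and its balanced cuts have at least $b:=M\beta/2\ge2M$ edges.

Let $F$ be a set of fewer than $b$ edges. By Property A.6, $G-F$ has a component $K(F)$ with more than half of the terminals. This component is unique. If $F\subseteq F'$ and $|F'|<b$, then $K(F')\subseteq K(F)$.

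Fix a vertex $v_0\in K(\emptyset)$. We require the sum of the bits on the edges at a vertex to be odd at $v_0$ and even elsewhere. An assignment $z$ of bits to the edges of $G$ *violates* the vertices at which this fails. Each edge is counted at two vertices, so every $z$ violates some vertex.

Say that an atom $e$ *owns* itself and all variables $X$ with $\mathrm{last}(X)=e$. Let $\mathcal S$ be the problem of finding, given $z$, the owner of a violated vertex. We pad $z$ with unused bits to a length $q$, which may be arbitrarily large.

**Claim E.1.** $\mathrm{width}(\mathcal S)\ge b/3$.

*Proof.* Suppose that a dag solves $\mathcal S$ and that each of its labels fixes fewer than $b/3$ bits. Let $F_u$ be the set of edges fixed at node $u$. Call $u$ *good* if its label contains an assignment that violates exactly one vertex, and this vertex lies in $K(F_u)$. The all-zero assignment shows that the root is good.

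Flipping the bits along a path of $G-F_u$ that starts at the violated vertex moves the violation to the other end, and stays within the label. So if $u$ is good, then for *every* $v\in K(F_u)$ its label contains an assignment that violates only $v$.

Let $u$ be good, with children $u'$ and $u''$ that may coincide. Choose $v\in K(F_u\cup F_{u'}\cup F_{u''})$, and take an assignment in the label of $u$ that violates only $v$. This assignment lies in the label of a child, and that child is good. Hence some leaf $u$ is good. Let $e$ be its output.

Let $F$ consist of $F_u$ and the edges at $e$. Then $|F|<b/3+M<b$. Since $|T|\ge3$, the component $K(F)$ has at least two vertices. As $G$ is bipartite and $e$ is isolated in $G-F$, the component contains an atom $e'\ne e$. The label of $u$ then contains an assignment that violates only $e'$. The output $e$ is not valid for this assignment, a contradiction. ∎

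**The database.** Let $m=q^\lambda$. For each variable $X$, let $L(X)$ list the edges of $G$ at $X$ in the order that $\sigma$ gives to their atoms. Let $L(X,e)$ be the prefix of this list formed by the edges to atoms of position at most $\mathrm{pos}(X,e)$. Put $L(e)=\bigcup_{X\in e}L(X,e)$. This set contains all edges at the vertices owned by $e$. By (2),

$$|L(e)|\le M\,h_{w,\sigma}(\tilde e)\le192M.$$

Number the strings in $[m]^{L(X)}$ lexicographically. The extensions of a prefix $s$ receive consecutive numbers, and we let $J_X(s)$ be the closed interval that they span. Two such intervals intersect if and only if one of their strings is a prefix of the other. This is the encoding of the backward reduction in [1].

For each $a\in[m]^{L(e)}$, the relation $R_e$ has the tuple $t_{e,a}$ with $t_{e,a}(X)=J_X(a|_{L(X,e)})$. For large $q$, the resulting database satisfies $m\le|\mathbf D|\le m^{193M}$.

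**True and false sub-databases.** For $x\in[m]^q$, let $\mathbf D_x$ contain, for each $e$, the tuple $t_{e,a}$ with $a=x|_{L(e)}$. These tuples join, so the query is true on $\mathbf D_x$.

For $y\in(\{0,1\}^m)^q$, let $\mathbf D^y$ contain those tuples $t_{e,a}$ for which the bits $(y_i(a_i))_{i\in L(e)}$ violate no vertex owned by $e$. We claim that the query is false on $\mathbf D^y$.

Suppose that tuples $t_{e,a^e}$ of $\mathbf D^y$, one for each $e$, do join. Then $a^e$ agrees with $a^{\mathrm{last}(X)}$ on $L(X,e)$ whenever $X\in e$. The lists $L(X)$ partition the edges of $G$, so all $a^e$ are restrictions of a single $x$. But then $(y_i(x_i))_i$ violates no vertex, which is impossible.

**From circuits to dags.** We use the standard translation described in [13]. Take a monotone circuit for the lineage, and label each gate $g$ by the rectangle

$$\{x\mid g(\mathbf D_x)=1\}\times\{y\mid g(\mathbf D^y)=0\}.$$

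The label of the output gate contains all pairs. The label of an AND or OR gate is covered by the labels of its two inputs. At the input gate of $t_{e,a}$, every pair in the label has $x|_{L(e)}=a$ and $t_{e,a}\notin\mathbf D^y$. So $(y_i(x_i))_i$ violates a vertex owned by $e$, and $e$ is a valid output.

The circuit is thus a dag that solves $\mathcal S\circ\mathrm{Ind}_m$. By Theorem A.4 and Claim E.1, its size is at least

$$q^{\gamma b/3}=m^{\gamma M\beta/(6\lambda)}\ \ge\ |\mathbf D|^{\gamma\beta/(1158\lambda)}.$$

In both cases the exponent is a universal constant times $\beta=c_1k/(27\sqrt{\log k})$. ∎

### E.2 Proof of Corollary 6.2

If the incidence treewidth is bounded, an optimal tree decomposition can be found in polynomial time, and Proposition 3.1 applies.

Otherwise, consider all hypergraphs $\mathcal H'_\sigma$, where $\mathcal H'$ is a connected component of some $\mathcal H\in\mathbf C$. They are connected and form a recursively enumerable class. By Theorem 4.6 their submodular width is unbounded. By Theorem A.5, evaluating EJ queries with these hypergraphs is $\mathsf{W[1]}$-hard.

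Given an instance of that problem, find suitable $\mathcal H$, $\mathcal H'$ and $\sigma$ by enumeration. This takes time that depends only on the parameter. Make a separate relation for each hyperedge by intersecting the constraints with that scope.

Now apply the backward reduction of [1]: number the domain as $[m]$, and replace the values $(x_1,\dots,x_j)$ of $X_1,\dots,X_j$ in each tuple by the interval of the strings in $[m]^{|\mathcal E_X|}$ with that prefix. This takes polynomial time, and tuples join after the replacement exactly when they joined before. Finally, give each atom outside $\mathcal H'$ a single tuple whose entries are all $[0,0]$. The result is an equivalent instance of $Q_{\mathcal H}$. ∎
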